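\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\mv}{\mathsf{move}}
\newcommand{\bs}{\mathsf{best}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\turn}{\mathbf{turn}}
\newcommand{\fin}{\mathbf{end}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\Out}{\mathrm{Out}}

\begin{document}

\title{Two Logics for Strategy Updates: Decidability for Backward Induction, Undecidability for Forward Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\section{Introduction}

A player who is surprised by her opponent needs a new plan. Take the centipede game, and suppose that the first player goes across although backward induction tells him to go down. What should the second player make of this?

Ba\c{s}kent \cite{bas} offers one answer: the button for ``down'' on his gamepad is broken. She should strike that move from the tree and run backward induction again. But perhaps the gamepad works and the move was deliberate. Then she should find the most rational plan that explains it, and respond to that plan. This is \emph{forward induction}, which Pearce \cite{pea} made precise as extensive-form rationalizability. In a game without pay-off ties, forward and backward induction predict the same outcome \cite{bat,hp}. They differ only in what they advise after a surprise.

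Can we write down the laws of these two ways of updating? For backward induction the question arises before any button breaks. Van Benthem and Gheerbrant \cite{bg} asked for an axiomatization of the \emph{logic of best action}, the modal logic of finite game trees with relations for moves, preferences and backward induction moves. They also observed that rationality imposes a grid-like pattern on these relations, of a kind that often makes modal logics undecidable. The logic of \cite{bas} avoids the difficulty by treating ``player $i$ is rational'' as an uninterpreted atom.

In this paper, best moves are computed from the pay-offs. All games are finite and of perfect information, with a fixed finite set of players. We prove three results.
\begin{enumerate}
\item The logic of best action, with ties allowed and with universal and strict preference modalities in the language, is completely axiomatized by finitely many schemata (Theorem~\ref{complete}). The known rationality axiom does not suffice, but one further law of rationality does.
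\item If moves can be restricted, and backward induction is run again after each restriction, the logic is decidable and EXPTIME-complete. This holds with or without ties (Theorem~\ref{decide}).
\item If best moves are computed by forward induction, the logic of two-player games is undecidable and has \emph{no} recursive axiomatization. No restriction operators are needed, and the result again holds with or without ties (Theorem~\ref{forward}).
\end{enumerate}
So, in one language and on one class of games, two solution concepts with the same outcomes lie on opposite sides of decidability. The reason is that forward induction leaves a record, off the path of play, of the round in which a move was discarded. A formula can read this record.

Section~\ref{base} recalls the logic of best action. Section~\ref{updates} defines the two kinds of update, studies them in centipede games, and states the theorems. Section~\ref{related} discusses earlier work. All proofs are in the Appendix.

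\section{The logic of best action}\label{base}

Fix a finite set $N$ of players and a countably infinite set $\Sigma$ of move labels. A \emph{game} is a finite rooted tree of states with a valuation of the propositional variables. Each inner state belongs to a player, and each player $i$ has a pay-off function $u_i$ from the leaves to $\mathbb{Q}$. Each state carries the label of the move that leads to it. Siblings have different labels, and the label of the root is arbitrary. A game is \emph{generic} if every $u_i$ is injective.

We use the relational form of backward induction from \cite{bg}. For a leaf $z$, put $\Out(z)=\{z\}$. A child $g$ of a state $h$ of player $i$ is \emph{best} if
\[
\max u_i(\Out(g))\ \ge\ \min u_i(\Out(g'))\quad\text{for every child $g'$ of $h$},
\]
and $\Out(h)$ is the union of the sets $\Out(g)$ over the best children. Thus a move is dropped when all its outcomes are worse than all outcomes of some alternative. In a generic game, this gives the unique subgame perfect equilibrium.

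For $a\in\Sigma$, $i\in N$ and $\pi\in\{\mv,\bs\}$, the language $\mathcal{L}$ is
\[
p \mid a \mid \turn_i \mid \neg\varphi \mid \varphi\wedge\varphi \mid \E\varphi \mid \dia{\pi}\varphi \mid \dia{\pi^*}\varphi \mid \dia{\le_i}\varphi \mid \dia{<_i}\varphi .
\]
The atom $a$ holds at the states labelled $a$, and $\turn_i$ at the states of $i$. The relation $\mv$ leads to the children of a state, $\bs$ leads to its best children, and $*$ is reflexive transitive closure. The relations $\le_i$ and $<_i$ hold between leaves only and compare their values under $u_i$. The formula $\E\varphi$ says that $\varphi$ holds at some state, and $\U$ is the dual of $\E$. We abbreviate
\[
\fin:=[\mv]\bot,\qquad \dia{\out}\varphi:=\dia{\bs^*}(\fin\wedge\varphi),\qquad [\out]\varphi:=\neg\dia{\out}\neg\varphi .
\]
A formula is \emph{valid} over a class of games if it holds at all their states.

\section{Strategy updates}\label{updates}

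\subsection{Basics}

\paragraph{Broken buttons.} The language $\mathcal{L}^!$ adds formulas $[\psi\,!\,\chi]\varphi$, read as ``once the moves from $\psi$-states to $\chi$-states are lost, $\varphi$ holds''. The loss of button $a$ by player $i$ is $[\turn_i\,!\,a]$. Restrictions may be nested, and $\psi,\chi$ may themselves speak about best moves.

Formulas are now evaluated relative to a function $\alpha$ that gives each inner state a nonempty set of \emph{available} children. Initially all children are available. The relation $\mv$ leads to the available children, and $\bs$ is computed by backward induction on them. The modalities $\E$, $\dia{\le_i}$ and $\dia{<_i}$ still range over the whole tree. The formula $[\psi\,!\,\chi]\varphi$ holds at a state relative to $\alpha$ if $\varphi$ holds there relative to $\alpha'$, where
\[
\alpha'(h)=\{g\in\alpha(h) : \alpha,g\not\models\chi\}
\]
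if $\alpha,h\models\psi$ and this set is nonempty, and $\alpha'(h)=\alpha(h)$ otherwise. So no player is ever left without a move.

\paragraph{Deliberate moves.} Let $N=\{1,2\}$, and write $j$ for the opponent of $i$. A \emph{strategy} of $i$ chooses a child at each state of $i$. It \emph{allows} a state $h$ if it moves towards $h$ at every proper ancestor of $h$ that belongs to $i$. Let $R_i^0$ contain all strategies of $i$. Put $\mu\in R_i^{k+1}$ if $\mu\in R_i^k$ and the following holds.
\begin{quote}
Let $h$ be any state of $i$ allowed by $\mu$ and by some member of $R_j^k$. Then there is a probability distribution on the members of $R_j^k$ allowing $h$, against which $\mu$ maximizes expected pay-off among all strategies allowing $h$.
\end{quote}
The members of $\bigcap_k R_i^k$ are the extensive-form rationalizable strategies; see \cite{pea,bat,sw,hp} for this and equivalent formulations. A child $g$ of a state $h$ of $i$ is \emph{FI-best} if one of these strategies allows $h$ and chooses $g$. The \emph{forward semantics} of $\mathcal{L}$ interprets $\bs$ by the FI-best children and changes nothing else.

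\subsection{A Case Study: Centipede Games}\label{case}

A \emph{ladder} is a finite sequence of inner states, called \emph{rungs}. At a rung, the move $a$ leads to the next rung, or from the last rung to a leaf called the \emph{end}. The other move, $d$, \emph{exits} the ladder.

The centipede of \cite{bas} is a ladder whose rungs alternate between players 1 and 2. Its exits pay $(1,0)$, $(0,2)$, $(3,1)$, $(2,4)$, $(5,2)$, and its end pays $(4,6)$. The root satisfies
\[
[\bs]d\ \wedge\ [\turn_1\,!\,d][\mv^*][\bs]a ,
\]
so both players go across once player 1 loses his button.

Now let the exits pay $(3,0)$, $(0,3)$, $(2,2)$, $(1,4)$ and the end $(4,1)$. This is a version of Reny's game \cite{ren}. Backward induction exits everywhere. However, a rational player 1 passes up the pay-off 3 only if he aims for the end. So the FI-best move at the second rung is $a$. In round 2, player 1 stops going across at all, and from then on the advice at the second rung is frozen. We will use such freezing to measure time.

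\paragraph{Levels and times.} A rung of type $\mathit{rs}_i$ belongs to $i$, and has \emph{level} $r$ for $i$ and level $s$ for the opponent. We write $\lev_i(e)$ for the level of the rung $e$ for $i$. Always $r\in\{1,3\}$ and $s\in\{0,2,4\}$. The rung is \emph{low} if $r=1$ and \emph{high} if $r=3$. An exit has the levels of its rung, and the end of a ladder has level 4 for both players.

Let $e$ be a rung of $i$. A later rung $f$ of the same ladder \emph{threatens} $e$ if it belongs to $j$, $\lev_i(f)<\lev_i(e)$, and no rung of $i$ between them is higher than $e$. With $\max\emptyset=0$, the \emph{time} of $e$ is
\[
t(e)=1+\max\{t(f) : f\text{ threatens }e\}.
\]
The idea is that a player exits only out of fear, and gives up an exit one round after the last threat is gone.

\paragraph{The games.} Here are three blocks of rungs, in order of play. With each block we associate an operation on pairs of natural numbers $x\le y$.
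\[
\begin{array}{l@{\qquad}l}
A=32_2\ 14_1\ 10_2\ 32_1\ 14_2\ 10_1 & (x,y)\mapsto(x+1,\ y+1)\\
B=10_2\ 10_1 & (x,y)\mapsto(x+1,\ \max(y,x+1))\\
C=32_2\ 34_1\ 32_1\ 14_2\ 10_1 & (x,y)\mapsto(0,\ y+1)
\end{array}
\]
The \emph{value} of a word $w=w_1\cdots w_n$ over $\{A,B,C\}$ is obtained by applying $w_1,\dots,w_n$ in turn to $(0,0)$. Its \emph{spine} is the ladder $w_n\cdots w_1$, so the block $w_1$ is played last.

A \emph{$w$-game} starts with the spine of $w$. The exit of each spine rung $e$, of player $i$ say, leads to another ladder
\[
(30_j\ 34_i\ 14_j\ 10_i)^{m(e)},\qquad m(e)\ge1,
\]
called the \emph{clock} of $e$. The exits of a clock are leaves. A leaf $z$ of the clock of $e$ has \emph{grade} $5\,\lev_l(e)+\lev_l(z)$ for player $l\in\{1,2\}$. The end of the spine has grade 24 for both. The only condition on pay-offs is that, for each player, a lower grade means a strictly lower pay-off. In particular, the game may be generic.

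\begin{proposition}\label{times}
In a clock, the rungs of the $m$-th period from the end have times $2m,\,2m-1,\,2m,\,2m-1$. If $w$ ends in $A$ or $C$ and has value $(x,y)$, the first rung of its spine has time $2y$.
\end{proposition}

In a $w$-game, backward induction simply goes across everywhere. Forward induction writes the times into the clocks.

\begin{proposition}\label{record}
In a $w$-game, the exit at the first rung of every clock is FI-best if and only if $2m(e)>t(e)$ for every spine rung $e$. In that case, the clock of $e$ has exactly $\lfloor t(e)/2\rfloor$ rungs of type $30$ whose exit is not FI-best.
\end{proposition}

\subsection{Axiomatization, Completeness, and Complexity}

We return to backward induction. The system $\mathsf{BA}$ contains the tautologies, modus ponens, and distribution and necessitation for every box. It contains S5 for $\U$, the schema $\U\varphi\to\Box\varphi$ for every box $\Box$, and the usual fixed point and induction axioms for $\mv^*$ and $\bs^*$ \cite{brv}. The remaining axioms describe trees, preferences and best moves.
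\begin{description}
\item[T1] Exactly one of $\fin$ and the $\turn_i$ holds; \ $\neg(a\wedge a')$ for $a\ne a'$;\\ $\dia{\mv}(a\wedge\varphi)\to[\mv](a\to\varphi)$
\item[T2] $\dia{\bs}\varphi\to\dia{\mv}\varphi$; \ $\dia{\mv}\top\to\dia{\bs}\top$
\item[T3] $\U([\mv]\varphi\to\varphi)\to\U\varphi$
\item[T4] $\E\varphi\wedge\E\psi\to\E(\dia{\mv^*}\varphi\wedge\dia{\mv^*}\psi)$
\item[P1] $\dia{\le_i}\top\to\fin$; \ $[\le_i]\fin$; \ $\fin\wedge\varphi\to\dia{\le_i}\varphi$; \ $\dia{\le_i}\dia{\le_i}\varphi\to\dia{\le_i}\varphi$
\item[P2] $\dia{<_i}\varphi\to\dia{\le_i}\varphi$; \ $\dia{\le_i}\dia{<_i}\varphi\vee\dia{<_i}\dia{\le_i}\varphi\to\dia{<_i}\varphi$
\item[P3] $\fin\wedge\varphi\wedge[<_i]\psi\to\U(\fin\to\psi\vee\dia{\le_i}\varphi)$
\item[P4] $\E\varphi\to\E(\varphi\wedge[<_i]\neg\varphi)$
\item[B1] $\turn_i\wedge\dia{\bs}[\out]\varphi\to[\mv]\dia{\out}\dia{\le_i}\varphi$
\item[B2] $\turn_i\wedge[\bs]\neg\psi\wedge\dia{\mv}(\psi\wedge\dia{\out}[<_i]\varphi)\to\dia{\bs}[\out]\varphi$
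\end{description}
Axiom B1 is the rationality axiom of \cite{bor,bg}: a best move is not dominated. Axiom B2 says that a discarded move is dominated by a best one.

\begin{theorem}\label{complete}
Under backward induction, a formula of $\mathcal{L}$ is valid over all games if and only if it is derivable in $\mathsf{BA}$.
\end{theorem}

\begin{proposition}\label{indep}
With at least two players, B2 is not derivable from the rest of $\mathsf{BA}$.
\end{proposition}

Restrictions make things harder, because one pay-off function must account for the best moves of several restricted games at once. Still, a bounded amount of information about each subgame is enough.

\begin{theorem}\label{decide}
Under backward induction, validity for $\mathcal{L}$ and for $\mathcal{L}^!$ is EXPTIME-complete, both over all games and over generic games.
\end{theorem}

Under forward induction, the games of Section~\ref{case} can run any program.

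\begin{theorem}\label{forward}
Under the forward semantics, validity for $\mathcal{L}$ is $\Pi^0_1$-complete, both over all two-player games and over generic two-player games. Hence neither set of validities is recursively axiomatizable.
\end{theorem}

Strategy logics often describe pay-offs by atoms instead of preference modalities. This does not help.

\begin{corollary}\label{atoms}
Replace the preference modalities by atoms ``$u_i=g$''. Under the forward semantics, validity over two-player games with pay-offs in $\{0,\dots,24\}$ is $\Pi^0_1$-complete.
\end{corollary}

\section{Related Work and Conclusion}\label{related}

Ba\c{s}kent \cite{bas} added move restrictions to the strategy logic of Ramanujam and Simon \cite{rs}. He repeated backward induction in a restricted centipede, and suggested viewing kinds of rationality as kinds of restriction. Galimullin, Grosinger and Mittelmann \cite{ggm} study expressivity and model checking for the revocation of actions in alternating-time logic, without pay-offs. They use the same convention against deadlock as we do.

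The closest completeness result we know is that of Harrenstein, van der Hoek, Meyer and Witteveen \cite{hhmw}. Their models are games with one designated strategy profile, and a schema characterizes its subgame perfection. The problem for the backward induction relation is from \cite{bg}, and Liu \cite{liu} considers the same language for short-sighted players. Our preference modalities are those of \cite{bgr}. Building finite trees from a well-foundedness axiom follows Blackburn and Meyer-Viol \cite{bm}. Replacing numbers by their order type is a standard device for constraints over dense orders \cite{dd}.

That forward and backward induction differ off the path of play is due to Reny \cite{ren}, and the difference has been tested experimentally \cite{ghv}. Undecidability is known for logics with a general operator for iterated model change \cite{mm} or for inflationary fixed points \cite{dgk}. The latter work also exploits the stages of an iteration. In those logics the formula chooses what is iterated, whereas here the iteration is a fixed solution concept and the formula sees only its final result. Our coding of counters by multiplication is that of Minsky and Conway \cite{min,con}. We know of no earlier undecidability result for the logic of forward induction.

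Theorem~\ref{decide} makes the validities of $\mathcal{L}^!$, and those of generic games, recursively axiomatizable under backward induction. We have not given finite systems for them. For forward induction no complete system exists, and the natural next task is to find useful decidable fragments.

\appendix
\section*{Appendix: Proofs}

\begin{proof}[Proposition \ref{times}]
In period $m$ of a clock, the rung $10_i$ is threatened only by the next $30_j$, if there is one, and $34_i$ is threatened by all later rungs $30_j$. By induction both have time $2m-1$. The rung $14_j$ is threatened only by the next $10_i$, and $30_j$ by all later rungs $10_i$. So both have time $2m$.

For the spine of a word of value $(x,y)$, we prove the following invariant.
\begin{quote}
(I) A rung of player 1 put in front of the spine has time $2x+1$ if it is low, and $2y+1$ if it is high. For a rung of player 2, these numbers are upper bounds.
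\end{quote}
This holds for the empty word. Put a block in front of a spine satisfying (I). Computing from right to left, and using $x\le y$, its rungs get these times:
\[
\begin{array}{l@{\quad}l}
A: & 2y+2,\ \ 2x+3,\ \ 2x+2,\ \ 2y+1,\ \ 2x+2,\ \ 2x+1\\
B: & 2x+2,\ \ 2x+1\\
C: & 2y+2,\ \ 2y+1,\ \ 2y+1,\ \ 2x+2,\ \ 2x+1.
\end{array}
\]
A further rung in front of the block then has the following time:
\[
\begin{array}{c|c|c|c|c}
 & \text{low, 1} & \text{high, 1} & \text{low, 2} & \text{high, 2}\\ \hline
A & 2x+3 & 2y+3 & 1 & 2y+2\\
B & 2x+3 & \max(2y+1,2x+3) & 2x+2 & \le\max(2y+1,2x+2)\\
C & 1 & 2y+3 & 1 & 2y+2
\end{array}
\]
This is (I) for the new value. The first rung of $A$ or $C$ has time $2(y+1)$, as claimed. \qed
\end{proof}

The next lemma supplies the beliefs that keep an exit rational until its time comes.

\begin{lemma}\label{witness}
Let $h,e$ be rungs of $i$ in the same ladder of a $w$-game, with $h$ not later than $e$ and $t(e)\ge2$. Then there is a rung $f$ of $j$ after $h$, with $t(f)\ge t(e)-1$, such that one of the following holds.
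\begin{enumerate}
\item[(i)] $f$ is before $e$, and $\lev_i(f)=4$.
\item[(ii)] $f$ threatens $e$, and every rung $g\ne e$ of $i$ from $h$ up to $f$ has $\lev_i(g)\le\lev_i(e)$. In a clock this inequality is strict.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $[h,e)$ for the rungs from $h$ up to but excluding $e$.

Consider a clock. Suppose that $[h,e)$ contains a high rung of $i$, in period $m$. The next rung $f$ has level 4 for $i$, and $t(f)\ge2m-1\ge t(e)-1$. This gives (i). Otherwise, let $f$ be the first rung that threatens $e$. It has time $t(e)-1$. The rungs of $i$ are alternately high and low. So either $e$ is the only rung of $i$ from $h$ up to $f$, or $e$ is high and the others are low. This gives (ii).

Consider the spine. If no rung of $i$ in $[h,e)$ is higher than $e$, any threat to $e$ of time $t(e)-1$ gives (ii). Otherwise $e$ is low, and the last high rung of $i$ before $e$ lies in $[h,e)$. It is the rung $32_i$ of a block $A$ or $C$. Let $(x,y)$ be the value of the word whose spine follows that block. The rung $f$ just after this $32_i$ has level 4 for $i$, and time at least $2x+1$ by the list above. If $e$ is in the same block, the list gives $t(e)\le2x+2$. If $e$ is in a later block, every threat to $e$ would also threaten a low rung of $i$ put in front of the remaining spine. Then $t(e)\le2x+1$ by (I). In both cases (i) holds. \qed
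\end{proof}

\begin{proof}[Proposition \ref{record}]
Put $\hat t(h)=\infty$ if $h$ is a rung in the clock of a spine rung $e$, the owners of $h$ and $e$ differ, and $t(h)>t(e)$. For all other rungs put $\hat t(h)=t(h)$. Call a strategy \emph{$k$-patient} if it exits at no rung $h$ that it allows and that has $\hat t(h)\le k$. Let $K$ be the least value of $\hat t$ on the first rungs of the clocks. We prove:
\begin{quote}
$(*)$ For every finite $k\le K$, the set $R_i^k$ consists of the $k$-patient strategies.
\end{quote}
This is clear for $k=0$. Assume it for some $k<K$. Call a ladder \emph{active} if it is the spine, or the clock of a rung $e$ with $t(e)>k$. The definitions give three facts.
\begin{itemize}
\item A rung allowed by $k$-patient strategies of both players is in an active ladder.
\item Each player has a $k$-patient strategy allowing any given rung of an active ladder: exit only where this is needed to reach it.
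\item In an active ladder, $t(h)\le k+1$ implies $\hat t(h)=t(h)$.
\end{itemize}

\emph{Elimination.} Let a strategy $\mu$ of $i$ be $k$-patient but not $(k+1)$-patient. It allows, and exits at, a rung $h$ with $\hat t(h)=t(h)=k+1$. The ladder of $h$ is active. Indeed, if it is the clock of a rung $e$ of $i$, then $\mu$ allows $e$ and exits there, so $t(e)>k$. If it is the clock of a rung $e$ of $j$, then $t(e)\ge t(h)$ because $\hat t(h)$ is finite. So some member of $R_j^k$ allows $h$.

Let $\mu'$ agree with $\mu$ before $h$, and then go across up to the first higher rung of $i$, if any, where it exits. Play $\mu'$ against any $k$-patient $\nu$ allowing $h$. The play leaves the ladder at that higher rung, or reaches the end, or leaves earlier at a rung $f$ of $j$. In the last case $t(f)>k$ by the third fact. Hence $f$ does not threaten $h$, and so $\lev_i(f)\ge\lev_i(h)$. These two levels have different parities, so the inequality is strict. In every case $\mu'$ obtains a higher grade than any leaf that follows the exit at $h$. Thus $\mu'$ beats $\mu$ against every such $\nu$, and $\mu\notin R_i^{k+1}$.

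\emph{Survival.} Let $\mu$ be $(k+1)$-patient, and let $h$ be a rung of $i$ in an active ladder that $\mu$ allows. By the first fact, it suffices to find a $k$-patient $\nu$ allowing $h$ to which $\mu$ is a best reply from $h$. The strategy $\nu$ goes across except where an exit is needed to reach $h$ or is specified below.

If $\mu$ does not exit the ladder at or after $h$, we specify nothing. The play reaches the end, of level 4, while deviations have level at most 3. Otherwise let $e$ be the first rung from $h$ on at which $\mu$ exits. By the third fact, $t(e)>k+1$. Take $f$ from Lemma~\ref{witness}. Since $t(f)>k$, we may let $\nu$ exit at $f$.

If the ladder is a clock, we are done. In case (i), $\mu$ obtains level 4, and every other outcome open to $i$ has level at most 3. In case (ii), $\mu$ obtains the exit at $e$, and every other outcome open to $i$ has lower level.

If the ladder is the spine, we also specify $\nu$ in the clocks. In case (i), the play enters the clock of $f$. This clock is active, and its first rung belongs to $i$ and is allowed by $\mu$. Let $\nu$ act there as in the previous paragraph. Then no deviation within this clock is profitable. Leaving the spine earlier gives a grade of at most 19 instead of at least 20.

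In case (ii), the play enters the clock of $e$. This clock is active, and its second rung belongs to $i$ and is allowed by $\mu$. Let $\nu$ go across at the first rung, and then act so that $\mu$ is a best reply from the second rung. Then $\mu$ obtains at least the pay-off of exiting at the second rung, which has grade $5\,\lev_i(e)+3$. In the clocks of all other spine rungs of $i$, let $\nu$ exit at the first rung. This keeps $\nu$ $k$-patient because $k<K$. A deviation that leaves the spine at another rung of $i$ now has grade at most $5\,\lev_i(e)$. One that reaches $f$ has a grade below $5\,\lev_i(e)$. So $\mu$ is a best reply, and $(*)$ follows.

\emph{Reading the clocks.} The first rung of the clock of $e$ has time $2m(e)$. So $K=\infty$ exactly when $2m(e)>t(e)$ for all $e$. If $K$ is finite, $(*)$ for $k=K$ shows that the exit at a first rung attaining $K$ is not FI-best. If $K=\infty$, the exit at a rung $h$ of type $30$ is FI-best exactly when $\hat t(h)=\infty$, as witnessed by the strategy that exits only at $h$. In period $m$ of the clock of $e$ this means $2m>t(e)$, which fails for exactly $\lfloor t(e)/2\rfloor$ periods. \qed
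\end{proof}

\begin{proof}[Theorem \ref{complete}]
For soundness of B2, a child whose worst outcome is greatest is best, and all its outcomes are strictly better than all outcomes of any discarded child. Axiom B1 restates the inequality in the definition of best children. The other axioms express familiar properties of finite trees and finite total preorders.

For completeness, let $\varphi_0$ belong to a maximal consistent set $\Gamma_0$. Let $W$ be the set of maximal consistent sets with the same $\U$-formulas as $\Gamma_0$. It is closed under the canonical relations, and a formula $\E\psi$ belongs to its members exactly when $\psi$ belongs to one of them \cite{brv}. Let $\Phi$ be the set of subformulas of $\varphi_0$.

\emph{Step 1: ranks.} Call the members of $W$ containing $\fin$ \emph{terminal}. Fix $i$, and write $\le,<$ for its canonical preference relations. The axioms P1--P3 are canonical, by Sahlqvist's theorem. They make $\le$ a preorder on the terminal sets, with ${<}\subseteq{\le}$. They also give that $x\le y<z$ and $x<y\le z$ each imply $x<z$, and that $x<y$ or $y\le x$ for all terminal $x,y$. In particular $\le$ is total.

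For each $\psi\in\Phi$ that lies in a terminal set, P4 and P1 give a set $w_\psi\in W$ containing
\[
\mathrm{top}_i(\psi):=\fin\wedge\psi\wedge[<_i]\neg\psi .
\]
Then $w_\psi\not<w_\psi$. Hence, for terminal $x$, we have $x<w_\psi$ iff $w_\psi\not\le x$, and $w_\psi<x$ iff $x\not\le w_\psi$. Every terminal set containing $\psi$ is $\le w_\psi$.

Give the $\le$-equivalence classes of the $w_\psi$ the \emph{ranks} $1,3,\dots,2r-1$ in increasing order. Give the terminal sets below, between and above these classes the ranks $0,2,\dots,2r$. Write $\rho_i$ for the rank. For terminal $x$ we obtain
\begin{equation}\label{rank}
\dia{\le_i}\psi\in x\iff\rho_i(x)\le\rho_i(w_\psi),\qquad
\dia{<_i}\psi\in x\iff\rho_i(x)<\rho_i(w_\psi).
\end{equation}
So for $0\le k\le2r$ there is a formula $P^i_k$ that belongs to a terminal set exactly when its rank is at least $k$. Moreover, $x\le y$ implies $\rho_i(x)\le\rho_i(y)$, and this inequality is strict if $x<y$ and $\rho_i(x)$ is odd. Put $I_k=\{k\}$ for odd $k$, and $I_k=(k-1,k+1)$ for even $k$.

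\emph{Step 2: realizations.} Let $X$ consist of $\Phi$ and all $\mathrm{top}_i(\psi)$ for $\psi\in\Phi$. Let $\Psi$ be a finite set, closed under subformulas, that contains $\fin$, all $\turn_i$, all $\dia{\out}P^i_k$ and $\dia{\out}\neg P^i_k$, and $\dia{\mv^*}\chi$ for $\chi\in X$. The \emph{type} of $\Gamma\in W$ is $\Gamma\cap\Psi$. Each type $\tau$ is defined by a formula $\delta_\tau$, a conjunction of members of $\Psi$ and their negations.

A \emph{realization} is a game with a map $\lambda$ from its states to $W$ such that:
\begin{enumerate}
\item[(R1)] each $h$ agrees with $\lambda(h)$ on the variables, labels and turn atoms in $\Psi$;
\item[(R2)] for $\pi\in\{\mv,\bs\}$, the types of the sets $\lambda(g)$ for the $\pi$-children $g$ of $h$ are exactly the types of the canonical $\pi$-successors of $\lambda(h)$;
\item[(R3)] $u_i(z)\in I_{\rho_i(\lambda(z))}$ for every leaf $z$ and every player $i$.
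\end{enumerate}
Here $\bs$ is the true backward induction relation of the game. By (R2), $h$ is a leaf iff $\lambda(h)$ is terminal. The fixed point axiom and induction on height give, for $\dia{\pi^*}\chi\in\Psi$,
\begin{equation}\label{star}
\dia{\pi^*}\chi\in\lambda(h)\iff\chi\in\lambda(g)\text{ for some $\pi^*$-successor $g$ of $h$}.
\end{equation}
A type is \emph{realizable} if it is the type at the root of a realization.

\emph{Step 3: if the types of all $\mv$-successors of $\Gamma\in W$ are realizable, so is the type of $\Gamma$.} If $\Gamma$ is terminal, take a single leaf. Otherwise $\turn_i\in\Gamma$ for one $i$. Let $\tau_1,\dots,\tau_n$ be the types of the $\mv$-successors, with realizations $G_1,\dots,G_n$. Let $J$ be the set of those $l$ for which $\tau_l$ is the type of a $\bs$-successor. By T2, $J$ is nonempty and covers all $\bs$-successors.

Hang the $G_l$ below a new root, mapped to $\Gamma$ and decorated according to (R1). By T1, no two children share a label in $\Psi$, and the other labels can be renamed apart. It remains to adjust the pay-offs so that the best children are exactly those in $J$.

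Let $\mathit{lo}_l$ and $\mathit{hi}_l$ be the least and greatest $i$-rank of a backward induction outcome of $G_l$. Dropping the superscript $i$, (\ref{star}) gives
\[
\mathit{lo}_l\ge k\iff\dia{\out}\neg P_k\notin\tau_l,\qquad
\mathit{hi}_l\ge k\iff\dia{\out}P_k\in\tau_l .
\]
Put $c=\max_l\mathit{lo}_l$. We claim:
\begin{enumerate}
\item[(a)] If $l\in J$, then $\mathit{hi}_l\ge c$.
\item[(b)] If $l\notin J$, then some $l'\in J$ has $\mathit{lo}_{l'}\ge\mathit{hi}_l$, strictly so if $\mathit{hi}_l$ is odd.
\end{enumerate}
If (a) fails, then $\dia{\bs}[\out]\neg P_c\in\Gamma$. By B1, $[\mv]\dia{\out}\dia{\le_i}\neg P_c\in\Gamma$. Throughout $W$, the formula $\dia{\le_i}\neg P_c$ implies $\neg P_c$. So every $\mathit{lo}_l$ is less than $c$, a contradiction.

For (b), let $k=\mathit{hi}_l$, and let $k'$ be the least even number $\ge k$. Every terminal set containing $P_k$ contains $[<_i]P_{k'}$. So $\Gamma$ contains both $[\bs]\neg\delta_{\tau_l}$ and $\dia{\mv}(\delta_{\tau_l}\wedge\dia{\out}[<_i]P_{k'})$. By B2 it contains $\dia{\bs}[\out]P_{k'}$, which proves (b).

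By (b), some $l\in J$ has $\mathit{lo}_l=c$. Also, every $l\notin J$ has $\mathit{hi}_l\le c$, strictly so if $c$ is odd. If $c$ is odd, we change nothing. If $c$ is even, we compose $u_i$, separately in each $G_l$, with an increasing bijection of $\mathbb{Q}$ that is the identity outside $I_c$. This leaves $G_l$ a realization. Choose the bijection so that
\begin{itemize}
\item if $l\in J$ and $\mathit{lo}_l=c$, the worst outcome of $G_l$ pays $c$;
\item if $l\in J$ and $\mathit{lo}_l<c=\mathit{hi}_l$, its best outcome pays $c$;
\item if $l\notin J$ and $\mathit{hi}_l=c$, its best outcome pays $c-\frac12$;
\end{itemize}
and take the identity otherwise. For either parity of $c$, the greatest of the worst outcomes now pays exactly $c$. The best outcome of $G_l$ pays at least $c$ iff $l\in J$. So the best children are those in $J$.

\emph{Step 4: the model.} Let $\theta$ be the disjunction of the $\delta_\tau$ for realizable $\tau$. By Step 3, $\U([\mv]\theta\to\theta)\in\Gamma_0$. By T3, every type in $W$ is realizable. By repeated use of T4, some $\Gamma\in W$ contains $\dia{\mv^*}\chi$ for every $\chi\in X$ with $\E\chi\in\Gamma_0$. Take a realization of its type. By (\ref{star}), each such $\chi$ lies in some $\lambda(h)$.

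We show by induction that a formula of $\Phi$ holds at $h$ iff it lies in $\lambda(h)$. Atoms are handled by (R1), the modalities $\dia{\pi}$ by (R2), their closures by (\ref{star}), and $\E$ by the last paragraph. Consider $\dia{\le_i}\psi$ and $\dia{<_i}\psi$. If $h$ is not a leaf, or if no terminal set contains $\psi$, they are false at $h$ and absent from $\lambda(h)$. Otherwise let $k=\rho_i(w_\psi)$, which is odd. Every leaf satisfying $\psi$ has rank at most $k$. Some leaf carries $\mathrm{top}_i(\psi)$, and so satisfies $\psi$ and has rank $k$. Hence the greatest pay-off of a $\psi$-leaf is exactly $k$, and (R3) and (\ref{rank}) settle both cases. Since $\varphi_0$ lies in some $\lambda(h)$, it is satisfiable. \qed
\end{proof}

\begin{proof}[Proposition \ref{indep}]
Change the recursion so that a child is best when its best outcome is maximal among those of its siblings. All axioms other than B2 remain valid, and the rules preserve validity. Now let player 1 choose between a leaf $z$ with $u_1(z)=1$ and a state where player 2 is indifferent between two leaves that pay player 1 the amounts 0 and 2. Only the second child is best. Let $\psi$ hold only at $z$, and $\varphi$ only at the leaf paying 2. Then B2 fails at the root. \qed
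\end{proof}

\begin{proof}[Theorem \ref{decide}]
The lower bound is that of Fischer and Ladner \cite{fl}. Given an alternating polynomial-space machine that always halts, and an input, they construct a formula with one relation and its reflexive transitive closure. The formula is satisfiable only if the machine accepts, and it then holds in the finite accepting computation tree. That tree can be given generic pay-offs.

For the upper bound, we decide whether $\E\varphi$ holds in some game, where $\varphi\in\mathcal{L}^!$. Let $n$ be the length of $\E\varphi$. Each occurrence of a subformula is evaluated in one \emph{context}, namely the sequence of restrictions in force. In $[\psi\,!\,\chi]\theta$, the occurrences $\psi,\chi$ keep the current context, and $\theta$ has one more restriction. There are at most $n$ contexts, and each context $c$ has its own available children, best children and outcome sets $\Out_c$. We order the occurrences and contexts so that subformulas come before formulas, a context comes before the occurrences evaluated in it, and a context comes after the context and the two formulas that define it. We call this the evaluation order.

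\emph{Guesses.} A \emph{guess} gives a truth value to each occurrence $\E\theta$. It gives each occurrence $\dia{\le_i}\theta$ or $\dia{<_i}\theta$ a number $v\in\{-\infty,1,\dots,n\}$, intended as the greatest value of $u_i$ on a $\theta$-leaf. Under a guess, $\E\theta$ has the guessed value, and the preference formula holds at the leaves with $u_i\le v$, respectively $u_i<v$. The other clauses are unchanged. Truth at a state under a guess depends only on the subgame at that state.

A game \emph{confirms} a guess if the guessed values are correct when each argument $\theta$ is evaluated under the guess. In that case, by induction on the evaluation order, truth under the guess is ordinary truth. Conversely, after an increasing change of pay-offs, which affects no formula, every game confirms some guess. There are $2^{O(n\log n)}$ guesses, so we may fix one.

\emph{Profiles.} The \emph{keys} of a game for player $i$ are the minimum and maximum of $u_i$ on $\Out_c$ of the root, for all contexts $c$. The \emph{profile} of a game records:
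\begin{itemize}
\item the occurrences true at the root under the guess;
\item flags saying, for each $\E\theta$, whether $\theta$ holds somewhere, and for each preference occurrence, whether some $\theta$-leaf pays exactly $v$ and whether some $\theta$-leaf pays more;
\item for each player, the relative order, with equalities, of the keys and the constants $1,\dots,n$.
\end{itemize}
There are $2^{O(n\log n)}$ profiles, and the profile shows whether the guess is confirmed. So it suffices to compute the set of profiles of games. Those of single leaves can be listed directly.

A \emph{pattern} specifies the player and atoms of a root, and a nonempty list of profiles for its children, no two of which make the same label of $\varphi$ true. For each player it also specifies a total preorder on the constants and the keys of all children, extending the order in each listed profile. Every game with more than one state has a pattern. We make three observations.

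First, the pattern determines the profile, in polynomial time. Proceed in the evaluation order. The available children are determined by truth values already known. The best children are found by comparing keys, and the keys of the root are among those of the children. The formulas $\dia{\pi}\theta$ and $\dia{\pi^*}\theta$, and the flags, are determined by the root and the children's profiles.

Second, if all listed profiles belong to games, so does the pattern. Choose rationals that realize each preorder and give the constants their own values. For each child and player, some increasing bijection of $\mathbb{Q}$ fixes the constants and sends the child's keys to the chosen numbers. Applying it preserves the child's profile. Now join the children under the root, renaming apart the labels that do not occur in $\varphi$.

Third, $O(n)$ children suffice. For each context, keep an available child whose worst outcome for the mover is greatest, and keep best children that supply the keys of the root. Also keep a witness for each flag and each true $\dia{\pi}\theta$ or $\dia{\pi^*}\theta$ that needs a child as witness. Delete the other children. By induction on the evaluation order, truth values at the root are unchanged, and the available and best children in each context are the old ones that were kept. Indeed, we kept an available child for every context, so each restriction falls under the same case of its definition as before. The threshold for being best is still attained. Hence the profile is unchanged.

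So the set of profiles of games is the closure of the leaf profiles under patterns with $O(n)$ children. There are $2^{O(n^2\log n)}$ such patterns, and the closure can be computed in exponential time.

\emph{Generic games.} Add flags saying, for each player, which constants are pay-offs of leaves. Admit only patterns in which, for each player, different children have different keys and no constant is flagged in two children. The pattern of a generic game is admitted. In the second observation, a pay-off that is neither a key of its subgame nor a constant can be moved within an open interval. So the bijections can be chosen to make the joined game generic. The rest of the proof is unchanged. \qed
\end{proof}

\begin{proof}[Theorem \ref{forward}]
The sets $R_i^k$ of a given game are computable by linear programming, and they stabilize. So the satisfiable formulas are recursively enumerable, over either class. For hardness we reduce the halting problem for two-counter machines started with empty counters, which is $\Sigma^0_1$-complete \cite{min}, to satisfiability.

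\emph{Instructions.} Consider the words $\mathsf{inc}=A$, $\mathsf{dec}=BA$ and $\mathsf{load}=BC$. At a pair $(x,y)$, we call $\mathsf{inc}$ always \emph{legal}, $\mathsf{dec}$ legal if $x<y$, and $\mathsf{load}$ legal if $x=y$. When legal, they lead to
\[
(x+1,\,y+1),\qquad(x+2,\,y+1),\qquad(0,\,y+2)
\]
respectively. An illegal $\mathsf{dec}$ adds 2 to $y$, and an illegal $\mathsf{load}$ adds 1. By considering the first illegal instruction, we obtain:
\begin{quote}
$(\dagger)$ A sequence of instructions is legal from $(0,0)$ iff, after each instruction, $y$ has the parity of the number of instructions $\mathsf{inc}$ and $\mathsf{dec}$ so far.
\end{quote}

For $p\ge2q+2$, let $M_{p/q}$ be the regular set
\[
\mathsf{dec}^q\,\mathsf{inc}^{p-2q-2}\,(\mathsf{dec}^q\,\mathsf{inc}^{p-2q})^*\,\mathsf{load}.
\]
A legal $\mathsf{dec}$ lowers $y-x$ by one, and $\mathsf{inc}$ preserves it. So a member of $M_{p/q}$ with $rq$ instructions $\mathsf{dec}$ is legal from $(0,n)$ iff $n=rq$. It then adds $r(p-q)$ to $y$, and leads to $(0,np/q)$.

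Represent counter values $k,l$ by any pair $(0,2^s3^k5^l)$. The instruction $\mathsf{load}$ leads from $(0,0)$ to $(0,2)$, which represents empty counters. The sets $M_{6/1}$ and $M_{10/1}$ increment the counters, and $M_{8/3}$ and $M_{16/5}$ decrement them. The zero tests depend only on $y$ modulo 15, which a finite automaton can track along a legal sequence. So from a machine we can compute a finite automaton $\mathcal{A}$ that accepts some legal sequence iff the machine halts. It first reads $\mathsf{load}$, then follows the machine's control, reading a member of the appropriate $M_{p/q}$ for each counter operation.

\emph{The formula.} Let $\varphi_{\mathcal{A}}$ be the conjunction of the following conditions. Apart from $\E\,\mathit{start}$, each is placed under $\U$.
\begin{enumerate}
\item $\E\,\mathit{start}$ and $[\mv]\neg\mathit{start}$. So $\mathit{start}$ holds exactly at the root.
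\item Each state carries exactly one of finitely many markers. The marker of a spine rung names an instruction and a position in its ladder. One marker names the end of the spine. A marker in a clock names the type of the spine rung it hangs from, together with a position in the period, the exit of such a position, or the end. The state $\mathit{start}$ is the first rung of an instruction. States marked as leaves satisfy $\fin$. A state marked as a rung has the right owner and satisfies $\dia{\mv}a\wedge\dia{\mv}d\wedge[\mv](a\vee d)$, and its two children carry markers that may follow its own.
\item The marker of a leaf determines its grades. For each $i$ and $g$, a leaf of grade $g$ for $i$ satisfies $[\le_i]\gamma$, where $\gamma$ is the disjunction of the leaf markers of grade at least $g$ for $i$.
\item The first rung of each clock, that is, the $d$-child of each spine rung, satisfies $\dia{\bs}d$.
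\item A variable $\mathit{odd}$ is false at the end of every ladder. In a clock, its value at a rung differs from that at the $a$-child exactly when the rung has type $30$ and satisfies $\neg\dia{\bs}d$. On the spine, it differs exactly at the first rungs of instructions $\mathsf{inc}$ and $\mathsf{dec}$. The first rung of every instruction satisfies $\mathit{odd}\leftrightarrow\dia{\mv}(d\wedge\mathit{odd})$.
\item Further variables on the spine describe an accepting run of $\mathcal{A}$ on the instructions, read from the end of the spine to the root.
\end{enumerate}
Conditions 2, 5 and 6 only relate a state to its children, so they can be written with $\dia{\mv}$ and $\dia{\bs}$.

Suppose that $\varphi_{\mathcal{A}}$ holds in a game. The tree is finite and siblings have different labels. So by 1 and 2 it has the shape of a $w$-game, for a sequence $w$ of instructions. By 3, lower grades have strictly lower pay-offs, so it is a $w$-game. By 4, the second part of Proposition~\ref{record} applies. Let $e$ be the first rung of an instruction, and let $(x,y)$ be the value of the prefix of $w$ ending with that instruction. By Proposition~\ref{times}, $t(e)=2y$. So the clock of $e$ has exactly $y$ rungs of type $30$ satisfying $\neg\dia{\bs}d$. By 5 and $(\dagger)$, the sequence $w$ is legal. By 6 it is accepted, so the machine halts.

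Conversely, let $\mathcal{A}$ accept a legal $w$. Take a $w$-game with $2m(e)>t(e)$ for all spine rungs $e$ and with injective pay-off functions, and mark it as intended. Conditions 1--3 and 6 hold by construction. Conditions 4 and 5 hold by Propositions~\ref{times} and~\ref{record} and $(\dagger)$. Thus the machine halts iff $\varphi_{\mathcal{A}}$ holds in some game, iff it holds in some generic game. \qed
\end{proof}

\begin{proof}[Corollary \ref{atoms}]
Replace condition 3 by the requirement that each leaf's pay-offs equal its grades, and use these pay-offs in the converse direction. \qed
\end{proof}

\end{document}
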